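# Limits of Expectation Bounds for the Disagreement of a Multiview Majority Vote

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goyal, Morvant, Germain and Amini bound in expectation both the Gibbs risk and the disagreement of a multiview majority vote, with the same Kullback-Leibler term. Bounds of the first kind have since been sharpened: the information that a voter carries about all $m$ examples can be replaced by its information about $k$ of them, even for $k=1$. We determine how far the disagreement bound can follow. With the usual mutual information, no $k<m$ works. With the supersample information $C_k$, the worst gap has order $\sqrt{(C_k+m-k)/m}$, and exact independence forces generalization only from $k=m/2$ on. The obstruction also arises for natural learners. On $V$ conditionally independent views, minimizing the empirical C-bound can give the value zero with a true risk close to $1/2$, while each selected voter carries $O(\ln m)$ nats about $k$ examples, up to the sharp threshold $k/m=1-1/V$.

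## 1 Introduction

Since the work of Blum and Mitchell (1998), a central question of multiview learning has been when several view-specific classifiers do better together than apart. The C-bound (Lacasse et al., 2006; Germain et al., 2015) answers with two numbers: the average risk of the voters, called the Gibbs risk, and their disagreement. Goyal et al. (2017) extended it to a hierarchy of distributions over views and voters. They controlled both numbers by PAC-Bayesian bounds that hold *in expectation* over the learning sample.

Expectation bounds turned out to have a special advantage. For the Gibbs risk, it suffices to measure the dependence of a voter on a small part of the sample, and a single example gives the best result (Bu et al., 2020; Haghifam et al., 2020; Harutyunyan et al., 2021; Hellström and Durisi, 2022). Goyal et al. obtain their two bounds by the same argument, so one may hope that the disagreement bound improves in the same way.

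Our aim is to settle this question. We prove *(i)* matching upper and lower bounds on what such sub-sample information says about the disagreement, and *(ii)* sharp thresholds for learners that optimize diversity. For instance, with five conditionally independent views, a minimizer of the empirical C-bound can reach zero while its true risk exceeds $0.31$. Each of its voters carries $\Theta(m)$ nats about the sample, but only $O(\ln m)$ nats about any fixed 79% of it. A sub-sample version of the empirical C-bound would wrongly certify a vanishing risk.

Section 2 recalls the setting and gives the worst-case results. Section 3 states a general theorem on diversity-driven learners and specializes it to two criteria. Section 4 compares our results with earlier work, and Section 5 concludes.

## 2 The Optimal Expectation Bound for the Disagreement

### 2.1 Notations and Setting

An example $Z=(\mathbf x,y)$ has $V$ views $\mathbf x=(x^1,\dots,x^V)$ and a label $y\in\{\pm1\}$. The sample $S=(Z_1,\dots,Z_m)$ is i.i.d. from $\mathcal D$. View $v$ has a set of $\pm1$-valued voters with a prior $P_v$, and $\pi$ is a hyper-prior on the views. In our examples, all priors are uniform.

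A *learner* is a deterministic map from $S$ to posteriors $Q_v$ and a hyper-posterior $\rho$. Draw $v\sim\rho$ and $h\sim Q_v$, and write $W=(v,h)$ and $W(\mathbf x)=h(x^v)$. Let $W'$ be a second draw, independent of $W$ given $S$. The Gibbs risk and the disagreement are
$$R_{\mathcal D}=\Pr[W(\mathbf x)\ne y\mid S],\qquad d_{\mathcal D}=\Pr[W(\mathbf x)\neq W'(\mathbf x)\mid S],$$
where $(\mathbf x,y)$ is a fresh example. Their empirical counterparts are $R_S$ and $d_S$.

When $R_{\mathcal D}<\frac12$, the risk of the majority vote is at most the C-bound $1-(1-2R_{\mathcal D})^2/(1-2d_{\mathcal D})$. The empirical C-bound is the same expression in $R_S$ and $d_S$, set to $1$ if $R_S\ge\frac12$. It vanishes exactly when the margin $\mathbb E_W\, y_iW(\mathbf x_i)$ takes the same positive value on all examples.

We study the gap $\Delta$, which Goyal et al. (2017, Theorems 2 and 4) control through the complexity $\mathcal K$:
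$$\Delta=\mathbb E\,[d_S-d_{\mathcal D}],\qquad \mathcal K=\mathbb E\Big[\mathrm{KL}(\rho\|\pi)+\mathop{\mathbb E}_{v\sim\rho}\mathrm{KL}(Q_v\|P_v)\Big].$$
A positive gap makes the empirical C-bound optimistic.

Following Steinke and Zakynthinou (2020), let the *supersample* $\tilde Z$ be an $m\times2$ array of i.i.d. examples. Let $U$ be independent and uniform on $\{0,1\}^m$, and set $Z_i=\tilde Z_{i,U_i}$. Averaging over the sets $J\subseteq[m]$ of size $k$, define
$$I_k=\mathop{\mathbb E}_{J} I(W;S_J),\qquad C_k=\mathop{\mathbb E}_{J} I(W;U_J\mid\tilde Z).$$
The chain rule gives $I_m\le\mathcal K$. By independence of the examples, $I(W;Z_i\mid S_J)=I(W,S_J;Z_i)$ for $i\notin J$, and this grows with $J$. So $I_k$ is convex in $k$, and $I_k/k$ is nondecreasing. The same holds for $C_k$.

For the Gibbs risk, the known sub-sample bounds (Theorem 6, in Appendix) give, for every $k\geq1$,
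$$|\mathbb E[R_S-R_{\mathcal D}]|\le\min\Big\{\sqrt{I_k/(2k)},\ \sqrt{2C_k/k}\Big\}.\tag{1}$$

A learner is *view-wise* if $\rho$ is fixed and each $Q_v$ depends only on view $v$ and the labels. It *selects one voter per view* if $\rho$ is uniform and each $Q_v$ is a point mass at some $h_v$. In the latter case, $I_k$ and $C_k$ are the averages over $v$ of the same quantities for $h_v$, and we call $(y\,h_v(x^v))_{v\le V}$ the *pattern* of an example.

### 2.2 Matching Upper and Lower Bounds

The upper bound is a direct consequence of known results.

**Theorem 1.** *For any distribution, any learner and any $k\le m$,*
$$|\Delta|\le\min\left\{\sqrt{\frac{\mathcal K}{m}},\ 2\sqrt{\frac{C_k+(m-k)\ln 2}{m}}\right\}.$$

*Proof.* Since $W$ and $W'$ are independent given $S$, we have $I(W,W';S)\le2I_m$ and $I(W,W';U\mid\tilde Z)\le2C_m$. Apply Theorem 6 to the pair $(W,W')$ and the whole sample. Then use $I_m\le\mathcal K$ and $C_m\le C_k+(m-k)\ln2$. ∎

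The second term charges a full bit for each example left out. We now show that this cannot be avoided, up to a constant.

**Theorem 2.** *For any integers $1\le r\le m$, there are a two-view distribution and a view-wise learner, which selects one voter per view and ignores the order of the examples, such that*
$$\Delta\ge\frac18\sqrt{\frac rm},\qquad \mathcal K=r\ln2,\qquad I_{m-1}=0,\qquad C_k\le\ln\big(1+2^{r+k-m}\big)\ \text{ for all }k.$$

*Proof.* We include a parameter $\eta\in[r/m,1]$ for later use. The theorem is the case $\eta=1$.

An example has label $+1$ and three independent components:

- a cell $j$, which is $0$ with probability $1-\eta$ and otherwise uniform on $[r]$;
- a uniform sign $s$;
- a uniform pad $\xi\in\{\pm1\}^r$.

The views are $x^1=(j,\xi)$ and $x^2=(j,s,\xi)$. In both views the voters are indexed by $w\in\{\pm1\}^r$. Voter $w$ outputs $w_j$ in view 1 and $w_js$ in view 2, except that all voters output $+1$ when $j=0$.

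Let $\zeta\in\{\pm1\}^r$ be the coordinatewise product of the $m$ pads. Let $\Sigma_j$ be the sum of the signs of the sample examples in cell $j$. Set $\sigma_j=+1$ if $\Sigma_j\ge0$ and $\sigma_j=-1$ otherwise. The learner selects
$$w^1=\zeta,\qquad w^2=-\zeta\sigma\quad\text{(coordinatewise)}.$$
Thus $\mathcal K=r\ln 2$.

*The gap.* The two voters disagree exactly when $j\ne0$ and $s=\sigma_j$. Hence $d_{\mathcal D}=\eta/4$ and $\Delta=\frac r{4m}\mathbb E|\Sigma_1|$. With $n=\eta m/r\ge1$, we have $\mathbb E\Sigma_1^2=n$ and $\mathbb E\Sigma_1^4\le n+3n^2\le4n^2$. Hölder's inequality gives
$$\mathbb E|\Sigma_1|\ge\frac{(\mathbb E\Sigma_1^2)^{3/2}}{(\mathbb E\Sigma_1^4)^{1/2}}\ge\frac{\sqrt n}2,\qquad\text{so}\qquad\Delta\ge\frac18\sqrt{\frac{\eta r}m}.\tag{2}$$

*The usual information.* Given all cells, all signs and any $m-1$ pads, $\zeta$ is uniform. So is each of $w^1$ and $w^2$, and therefore $I_{m-1}=0$.

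*The supersample information.* Fix a view, and let $w(u)$ be its selected voter when $U=u$. If $u\ne u'$, the product $\zeta(u)\zeta(u')$ is uniform and independent of all cells and signs. So $w(u)=w(u')$ with probability $2^{-r}$ over $\tilde Z$.

Two independent completions of $U_J$ coincide with probability $2^{k-m}$. The collision probability of $w$ given $(\tilde Z,U_J)$ therefore has mean at most $2^{k-m}+2^{-r}$. By Jensen's inequality,
$$H(w\mid\tilde Z,U_J)\ge-\ln(2^{k-m}+2^{-r}).$$
Subtracting this from $H(w\mid\tilde Z)\le r\ln2$ gives the bound on $C_k$. ∎

**Corollary 1.** *Let $1\le k\le m$, $K\ge1$ and $c\ge2^{1-(m-k)/2}$, and put $b=\min\{K,\ c+m-k,\ m\}$. Over all tasks and learners with $\mathcal K\le K$ and $C_k\le c$,*
$$\frac1{12}\sqrt{\frac bm}\ \le\ \sup\Delta\ \le\ 2\sqrt{\frac bm}.$$
*This remains true if we also require $I_{m-1}=0$.*

*Proof.* The upper bound follows from Theorem 1 and $\Delta\le\frac12$. For the lower bound, note that $b\ge1$ and apply Theorem 2 with $r=\lceil b/2\rceil\le b$. Then $2^{r+k-m}\le2^{c/2}\,2^{1-(m-k)/2}\le ce^{c/2}\le e^c-1$, so $C_k\le c$. ∎

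Hence the rate $\sqrt{\mathcal K/m}$ of Goyal et al. stays optimal when every proper sub-sample is independent of the voter. Moreover, if a fixed fraction of the sample is left out, even an exponentially small $C_k$ allows a constant gap. By data processing, the same example rules out bounds that replace $W$ in $C_k$ by its predictions or its losses.

### 2.3 What Generalizes when One Example is Left Out

Independence from $m-1$ examples constrains the patterns only through their marginals.

**Theorem 3.** *For any laws $\mu,\mu'$ on $\{\pm1\}^V$ and any $\varepsilon>0$, there are a distribution and a view-wise learner selecting one voter per view such that:*

*(i) the pattern of each training example has law $\mu$, and that of a fresh example is within $\varepsilon$ of $\mu'$ in total variation;*

*(ii) for every set $T$ of views on which $\mu$ and $\mu'$ have the same marginal, $(h_v)_{v\in T}$ is independent of any $m-1$ examples.*

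*Proof.* Take an integer $n\ge m/\varepsilon$. The label is $+1$, and each view is a copy of one pair $(j,\xi)$, uniform on $[n]\times[0,1)^n$. The voters are all functions of $j$. Let $\zeta$ be the sum of the $m$ pads modulo 1, and let $F,F'$ map the uniform law on $[0,1)$ to $\mu,\mu'$. Set $h_v(j)=F(\zeta_j)_v$ if cell $j$ occurs in $S$, and $h_v(j)=F'(\zeta_j)_v$ otherwise.

Given all cells and any $m-1$ pads, the $\zeta_j$ are independent and uniform. A fresh example falls in an occupied cell with probability at most $\varepsilon$, which gives (i). The conditional law of $(h_v)_{v\in T}$ is always the $n$-fold product of the common marginal, which gives (ii). ∎

Two choices give the extreme cases, both with $I_{m-1}=0$.

- For $V=2$, take $\mu$ uniform on $\pm(1,-1)$ and $\mu'$ uniform on $\pm(1,1)$. Then $\Delta\ge\frac12-\varepsilon$, and no gap exceeds $\frac12$.
- For $V=2t+1$, let $\mu$ place $t$ errors uniformly. Let $\mu'$ place $t+1$ errors uniformly with probability $\frac t{t+1}$, and none otherwise. The empirical C-bound is $0$, and the expected risk of the vote is at least $\frac{V-1}{V+1}-\varepsilon$.

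### 2.4 Exact Independence Given the Supersample

Corollary 1 allows a tiny amount of supersample information. If none is allowed on typical supersamples, a threshold appears at one half. Call a supersample *$k$-blind* if, given it, $W$ is independent of $U_J$ for every $J$ of size $k$. Let $\beta_k$ be the probability that $\tilde Z$ is not $k$-blind.

**Theorem 4.** *(i) If $k\ge m/2$, every learner satisfies*
$$|\Delta|\le2\sqrt{\beta_k+\frac{\ln(1+m/2)}m}.$$
*(ii) If $0<\varepsilon<\frac12$, $m\ge4/\varepsilon^2$ and $k\le(\frac12-\varepsilon)m$, there is a two-view example with $\beta_k\le2e^{-\varepsilon^2m/8}$ and $\Delta\ge\varepsilon^{3/2}/64$.*

*Proof.* (i) Fix a $k$-blind supersample and a value of $W$. Let $f$ be the conditional density of $U$ with respect to the uniform law. Its Fourier coefficients satisfy $\hat f(\emptyset)=1$ and $\hat f(T)=0$ for $1\le|T|\le k$. For uniform $u$,
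$$0\le\sum_{i=1}^m\mathbb E f(u)f(u\oplus e_i)=\sum_T(m-2|T|)\hat f(T)^2\le m-2(\mathbb Ef^2-1).$$
Thus $\mathbb Ef\ln f\le\ln\mathbb Ef^2\le\ln(1+m/2)$. On any other supersample, the information is at most $m\ln2$. So $C_m\le\ln(1+m/2)+\beta_km\ln 2$, and Theorem 1 applies.

(ii) Use the construction of Theorem 2 with $\eta=\varepsilon/8$ and $r=\lfloor\varepsilon^2m/4\rfloor$. We have $\varepsilon^2m/8\le r\le\eta m$, so (2) gives the bound on $\Delta$.

Let $A$ be the set of rows of $\tilde Z$ that contain a nonzero cell. For nonempty $T\subseteq[r]$, let $B_T$ be the set of rows whose two pads have different products over $T$. It is a uniform random subset of $[m]$. By Hoeffding's inequality,
$$\Pr\big[|A|>\varepsilon m/2\big]\le e^{-\varepsilon^2m/8},\qquad\Pr\big[\exists T:|B_T|\le(1-\varepsilon)m/2\big]\le2^re^{-\varepsilon^2m/2}\le e^{-\varepsilon^2m/4}.$$
Fix a supersample outside both events, and a set $J$ of size $k$. Then $J\cup A$ contains no $B_T$. Given $U_{J\cup A}$, every product $\prod_{j\in T}\zeta_j$ therefore has mean zero, so $\zeta$ is uniform. The vector $\sigma$ is determined by $U_A$. Each selected voter is thus uniform given $U_J$, and the supersample is $k$-blind. ∎

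## 3 Multiview Learners that Optimize Diversity

The previous learners hide their dependence on the data deliberately. We now show that optimizing diversity can have the same effect.

### 3.1 Notations and Setting

Fix $V\ge2$ and a law $\nu$ on $\{\pm1\}$ with full support. The label $y$ is uniform, and view $v$ is $x^v=y\cdot(\omega^v_1,\dots,\omega^v_N)$, where the $\omega^v_a$ are i.i.d. from $\nu$ and independent of $y$. The voters of a view are its $N$ coordinates. So the views are independent given the label, and all voters are equally accurate.

The learner selects one voter per view, that is, a tuple $\hat{\mathbf a}\in[N]^V$. We write $\omega_i(\mathbf a)$ for the pattern of the tuple $\mathbf a$ on $Z_i$.

Fix an exchangeable law $\mu\ne\nu^V$ on $\{\pm1\}^V$ whose one-view marginals equal $\nu$. It describes the patterns that the learner seeks. Put
$$g=\frac{d\mu}{d\nu^V},\qquad\kappa=\mathrm{KL}(\mu\|\nu^V),\qquad\tilde\kappa=\mathop{\mathbb E}_{\omega\sim\mu}\ \mathop{\mathbb E}_{\omega'\sim\nu^V}\ln\frac{2g(\omega)}{g(\omega)+g(\omega')},$$
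$$f_S(\mathbf a)=\prod_{i=1}^mg(\omega_i(\mathbf a)),\qquad N=\lceil m\,e^{m\kappa/V}\rceil.$$
Then $\mathcal K=\ln N=m\kappa/V+O(\ln m)$. By Theorem 1, a complexity linear in $m$ is necessary for a constant gap. Asymptotic notation refers to $m\to\infty$ with $V,\nu,\mu$ and the tolerances $\varepsilon,\delta$ fixed.

### 3.2 A General Threshold Theorem

We first prove a version of the soft covering lemma (Wyner, 1975; Steinberg, 1998). For a density $f$ on a product of $V$ probability spaces, $f_T$ denotes its marginal density on the coordinates in $T$.

**Lemma 1.** *Let $\mathcal X$ be a finite probability space, and let $f$ be a probability density on $\mathcal X^V$ with $f_{\{v\}}=1$ for all $v$. Draw independent points $X^v_a\in\mathcal X$ for $v\le V$ and $a\le N_v$. Let $L$ be the average of $f(X^1_{a_1},\dots,X^V_{a_V})$ over all tuples, and put $N_T=\prod_{v\in T}N_v$.*

*For $\eta>0$, let $\tau$ be the probability, under the law with density $f$, that $f_T>\eta N_T$ for some $T$ with $|T|\ge2$. Then*
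$$\mathbb E|L-1|\le\tau+\sqrt{2\tau+2^V\eta}.$$

*Proof.* Let $f'$ be $f$ set to zero on the event defining $\tau$, and let $L'$ be the corresponding average. Then $L'\le L$ and $\mathbb EL'=1-\tau$.

For two tuples that agree exactly on $T$, the expected product of their values of $f'$ is $\mathbb E(f'_T)^2$. This is at most $1$ if $|T|\le1$. If $|T|\ge2$, then $f'_T\le\min\{f_T,\eta N_T\}$, so it is at most $\eta N_T$. Such pairs form a fraction at most $1/N_T$ of all pairs. Hence $\mathbb EL'^2\le1+2^V\eta$ and $\mathbb E(L'-1)^2\le2\tau+2^V\eta$. Finally, $\mathbb E|L-L'|=\tau$. ∎

We treat the two kinds of information together. Fix $J$ of size $k$, and let $(\mathcal F,M_k,\lambda)$ stand for either
$$\big(S_J,\ I_k,\ \kappa\big)\qquad\text{or}\qquad\big((\tilde Z,U_J),\ C_k,\ \tilde\kappa\big).$$
Let $f(\mathbf a)=\mathbb E[f_S(\mathbf a)\mid\mathcal F]$. This is a product over the rows. A row $i\in J$ contributes $g(\omega_i(\mathbf a))$. Any other row contributes $1$ in the first case, and the mean of $g$ over its two examples in the second.

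Let $X^v_a$ list the values of $\omega^v_a$ on the examples that occur in this product. These lists are i.i.d. We may then write $f(\mathbf a)=f(X^1_{a_1},\dots,X^V_{a_V})$, where $f$ is a symmetric probability density with $f_{\{v\}}=1$.

**Lemma 2.** *Put $\theta=m\kappa-(m-k)\lambda$ and fix $\delta>0$. Under the law with density $f$, with probability $1-e^{-\Omega(m)}$ uniformly in $J$,*
$$\ln f\ge\theta-\delta m,\qquad\text{and}\qquad\ln f_T\le\frac{|T|-1}{V-1}\,\theta+\delta m\quad\text{for all nonempty }T.$$

*Proof.* Under this law, let $\theta_t$ be the mean of $\ln f_T$ for $|T|=t$. A row in $J$ contributes $\kappa$ to $\theta_V$, and any other row contributes $\kappa-\lambda$. So $\theta_V=\theta$.

Since $f_{\{v\}}=1$, we have $\theta_t=tH(X^1)-H(X^1,\dots,X^t)$. By exchangeability this is convex in $t$, and $\theta_1=0$. Hence $\theta_t\le\frac{t-1}{V-1}\theta$.

Each $\ln f_T$ is a sum of $m$ independent terms, which almost surely lie in a fixed finite set of reals. Hoeffding's inequality concludes. ∎

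**Theorem 5.** *Suppose that the learner satisfies*
$$\Pr\big[f_S(\hat{\mathbf a})<e^{m\kappa}\big]=O(1/m).\tag{3}$$
*Assume $\lambda>\kappa/V$, and put $\alpha=1-\kappa/(V\lambda)$. Then:*

*(i) for every $\varepsilon>0$, we have $M_k/k=O\big(\frac{\ln m}m\big)$ uniformly for $1\le k\le(\alpha-\varepsilon)m$;*

*(ii) uniformly for $k\le m$, we have $M_k=\lambda\,(k-\alpha m)_++o(m)$.*

For $I_k$, the assumption on $\lambda$ always holds, and $\alpha=1-1/V$ whatever $\mu$ is.

*Proof.* We argue for view 1, as the other views are handled identically. Put $\Lambda=N^Ve^{-m\kappa}$, so that $1\le\Lambda\le(2m)^V$. Let $G$ be the event $f_S(\hat{\mathbf a})\ge e^{m\kappa}$. The indicator of $G\cap\{\hat{\mathbf a}=\mathbf a\}$ is at most $e^{-m\kappa}f_S(\mathbf a)$, so
$$\Pr[G,\ \hat{\mathbf a}=\mathbf a\mid\mathcal F]\le\Lambda N^{-V}f(\mathbf a).\tag{4}$$

*Below the threshold.* Let $0<\varepsilon<\alpha$ and $0\le k\le(\alpha-\varepsilon)m$. Then $\theta\le(V-1)\ln N-\varepsilon\lambda m$. Take $\delta=\varepsilon\lambda/(2V)$. By Lemma 2, outside an event of probability $e^{-\Omega(m)}$ under $f$,
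$$f_T\le e^{-\delta m}N^{|T|-1}\qquad\text{whenever }|T|\ge2.$$
Let $L_a$ be the average of $f(\mathbf a)$ over the tuples with $a_1=a$. Apply Lemma 1 with $N_1=1$, $N_2=\dots=N_V=N$ and $\eta=e^{-\delta m}$. It gives $\mathbb E|L_a-1|=e^{-\Omega(m)}$.

Put $p_a=\Pr[\hat a_1=a\mid\mathcal F]$. Summing (4) over $a_2,\dots,a_V$ gives $\Pr[G,\hat a_1=a\mid\mathcal F]\le\Lambda L_a/N$. Therefore
$$\mathbb E\sum_a\big(p_a-\Lambda/N\big)_+\le\Pr[G^c]+\Lambda\,\mathbb E|L_1-1|=O(1/m).$$
The indices with $p_a>2\Lambda/N$ have expected total mass at most twice this amount. It follows that
$$\ln N-H(\hat a_1\mid\mathcal F)=\mathbb E\sum_ap_a\ln(Np_a)\le\ln(2\Lambda)+O(1/m)\ln N=O(\ln m).\tag{5}$$
The left side is at least $I(\hat a_1;S_J)$ in the first case, and at least $I(\hat a_1;U_J\mid\tilde Z)$ in the second. So $M_k=O(\ln m)$. Taking $k=\lfloor(\alpha-\varepsilon)m\rfloor$ and using that $M_k/k$ is nondecreasing proves (i).

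*Upper bound in (ii).* We have $M_m\le\ln N=\lambda(1-\alpha)m+o(m)$. By convexity, $M_k$ lies below the chord from $\lfloor(\alpha-\varepsilon)m\rfloor$ to $m$ on that interval. Let $\varepsilon\to0$.

*Lower bound in (ii).* For any $k$ and any $\delta>0$, consider the $\mathcal F$-measurable list
$$\mathcal L=\{\mathbf a:f(\mathbf a)\ge e^{\theta-\delta m}\}.$$
Since $\mathbb Ef(\mathbf a)=1$, Markov's inequality gives $\mathbb E|\mathcal L|\le\Lambda e^{(m-k)\lambda+\delta m}$. By (4) and Lemma 2,
$$\Pr[\hat{\mathbf a}\notin\mathcal L]\le\Pr[G^c]+\Lambda\,\mathbb E\big[f\,\mathbf 1\{f<e^{\theta-\delta m}\}\big]=O(1/m).$$
Fano's inequality (Theorem 8) yields
$$H(\hat a_1\mid\mathcal F)\le H(\hat{\mathbf a}\mid\mathcal F)\le(m-k)\lambda+\delta m+O(\ln m).$$
On the other hand, (5) with $k=0$ shows that $H(\hat a_1)$, respectively $H(\hat a_1\mid\tilde Z)$, is at least $m\kappa/V-O(\ln m)$. Subtracting gives $M_k\ge\lambda(k-\alpha m)-\delta m-O(\ln m)$. Let $\delta\to0$, and recall that $M_k\geq0$. ∎

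### 3.3 Specialization to Two Learning Criteria

#### 3.3.1 Minimizing the Empirical C-Bound

Let $V=2t+1\ge3$, and let each voter be correct with probability $p=(t+1)/V$. Put $q=\Pr[\mathrm{Bin}(V,p)=t+1]$ and $N=\lceil m\,q^{-m/V}\rceil$.

**Corollary 2.** *Consider any learner that minimizes the empirical C-bound over the choices of one voter per view, with arbitrary tie-breaking.*

*(i) With probability $1-O(1/m)$, its empirical C-bound is $0$. The true risk of its vote is always $\Pr[\mathrm{Bin}(V,p)\le t]$, which tends to $\frac12$ as $V\to\infty$. Moreover, $\Delta=2p(1-p)/V+O(1/m)$.*

*(ii) The conclusions of Theorem 5 hold for $I_k$ and $C_k$, with the respective thresholds*
$$\alpha_I=1-\frac1V,\qquad\alpha_C=1-\frac{\log_2(1/q)}{V(1-q)}\ \ge\ 1-\frac{(V+1)\log_2(V+1)}{V^2}\ >\ 0.$$

*Proof.* Let $\mu$ be uniform on the set $A$ of patterns with exactly $t+1$ correct views. Its marginals are $\nu$, and
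$$g=\mathbf 1_A/q,\qquad\kappa=\ln(1/q),\qquad\tilde\kappa=(1-q)\ln2.$$
Call a tuple *perfect* if all its $m$ patterns lie in $A$. Then $f_S$ equals $e^{m\kappa}$ on perfect tuples and vanishes on the others.

We first show that a perfect tuple exists. Apply Lemma 1 to $f=f_S$, with all $N_v=N$ and $\eta=m^{-V}$. For $T=[V]$, the inequality $f\le\eta N^V$ always holds. For $2\le|T|<V$, we have $\frac{|T|-1}{V-1}<\frac{|T|}V$. Lemma 2 with $k=m$ and $\delta$ small enough therefore gives $\tau=e^{-\Omega(m)}$. If no tuple is perfect then $L=0$, and this has probability at most $\mathbb E|L-1|=O(m^{-V/2})$.

A perfect tuple has constant margin $1/V$, and hence empirical C-bound $0$. Any other tuple with C-bound $0$ has the same number $j>t+1$ of correct views on every example. The unique mode of $\mathrm{Bin}(V,p)$ is its mean $t+1$. So such a tuple exists with probability at most
$$N^V\sum_{j>t+1}\Pr[\mathrm{Bin}(V,p)=j]^m=e^{-\Omega(m)}.$$
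Thus, with probability $1-O(1/m)$, every minimizer is perfect. This proves (3).

A perfect tuple has $d_S=2p(1-p)$. On a fresh example, the voters of any tuple are independent. This gives $d_{\mathcal D}=2p(1-p)(1-1/V)$ and the stated risk, whose limit follows from the central limit theorem.

Finally, $q\ge1/(V+1)$ because $t+1$ is the mode, and $\log_2(1/q)/(1-q)$ decreases in $q$. This gives the lower bound on $\alpha_C$, and in particular $\tilde\kappa>\kappa/V$. ∎

For $V=3$, the true risk is $7/27$ and $(\alpha_I,\alpha_C)\approx(0.667,\,0.298)$. For $V=5$, it is about $0.317$ and $(\alpha_I,\alpha_C)\approx(0.8,\,0.53)$.

#### 3.3.2 Maximizing the Empirical Disagreement

The next learner attains the order of Theorem 1, and does so for arbitrarily small values of $\mathcal K/m$.

**Corollary 3.** *Let $V=2$, let $\nu$ be uniform, and let $g(\omega)=1-\gamma\omega_1\omega_2$ with $\gamma\in(0,1)$. Any learner that selects a pair of maximal empirical disagreement satisfies, for large $m$,*
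$$\Delta\ge\frac13\sqrt{\frac{\mathcal K}m}.$$
*For every $\varepsilon>0$, it also satisfies $I_k/k=O\big(\frac{\ln m}m\big)$ for all $1\le k\le(\frac12-\varepsilon)m$.*

*Proof.* A pair has $f_S\ge e^{m\kappa}$ exactly when it disagrees on at least $(1+\gamma)m/2$ examples. By Stirling's formula, this has probability $\Omega(e^{-m\kappa}/m)$. The $N^2$ events are pairwise independent, and the expected number that occur is $\Omega(m)$. Chebyshev's inequality gives (3), so Theorem 5 applies.

Since $d_{\mathcal D}=\frac14$, we get $\Delta\ge\gamma/4-O(1/m)$. Also $\kappa\le\ln\mathbb E_{\nu^2}g^2\le\gamma^2$, so $\mathcal K/m\le\gamma^2/2+o(1)$. The claim follows from $\sqrt2/4>\frac13$. ∎

### 3.4 A Positive Result for Late Fusion

The learners of Section 2 are view-wise, but their views are dependent. Those of Section 3.3 have conditionally independent views, but choose their voters jointly. When both favorable properties hold, a single-example bound is available. We write $Y_{-i}$ for the labels other than $y_i$.

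**Proposition 1.** *Suppose that the views are independent given the label and that the learner is view-wise. Draw $h_v\sim Q_v$, and put $c_v=\frac1m\sum_iI(h_v;Z_i\mid Y_{-i})$. Then*
$$|\Delta|\le\sqrt{\mathop{\mathbb E}_{v\sim\rho}c_v}+\frac12\sum_v\rho(v)^2.$$
*The last term can be dropped if the $Q_v$ are point masses.*

*Proof.* For $v\ne v'$, the voters $h_v$ and $h_{v'}$ are independent given $(Z_i,Y_{-i})$. As $Z_i$ is independent of $Y_{-i}$,
$$I(h_v,h_{v'};Z_i)\le I(h_v,h_{v'};Z_i\mid Y_{-i})\le I(h_v;Z_i\mid Y_{-i})+I(h_{v'};Z_i\mid Y_{-i}).$$
By Theorem 6 with $k=1$, the gap of this pair of views is at most $\sqrt{(c_v+c_{v'})/2}$ in absolute value. The disagreement within one view lies in $[0,\frac12]$, and is zero for a point mass. Average over $v,v'\sim\rho$ and apply Jensen's inequality. ∎

## 4 Discussion on Related Work

The closest result is due to Harutyunyan et al. (2022). They show that single-example information cannot control the *squared* gap or the tails of an ordinary loss, and that pairs of examples suffice for both. We consider the plain expectation, where (1) does hold for the Gibbs risk. For the disagreement, pairs do not suffice, and neither do $m-1$ examples. Haghifam et al. (2023) establish a different limitation: certain valid information bounds are loose in stochastic convex optimization.

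The second-order bounds of Lacasse et al. (2006), Germain et al. (2015) and Masegosa et al. (2020) reduce a pair of voters to one voter through $\mathrm{KL}(Q^2\|P^2)=2\,\mathrm{KL}(Q\|P)$. So do the multiview bounds of Goyal et al. (2017, 2019). Theorem 6 remains valid with the sub-sample information of the *pair* $(W,W')$. Our results show that the reduction to one voter has no sub-sample counterpart.

The tools behind our proofs are classical. The pads of Section 2 are one-time pads. The collision argument in Theorem 2 is the leftover hash lemma (Impagliazzo et al., 1989), used in the setting of the wire-tap channel of Ozarow and Wyner (1984). Theorem 4 uses the spectral argument of Friedman (1992) and the link between linear codes and resilient functions (Chor et al., 1985). Inequality (4) is a comparison with a planted model, in the spirit of Achlioptas and Coja-Oghlan (2008).

## 5 Conclusion and Future Work

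We determined, up to constant factors, how far sub-sample information can improve the expected disagreement bound of Goyal et al. (2017). The usual mutual information gives no improvement in rate, and the supersample information costs a constant for each omitted example. Minimizing the empirical C-bound can produce this behavior by itself, with thresholds that approach the whole sample as the number of views grows.

Two questions remain open. The first is the exact order of the largest gap in Theorem 4 as $k/m$ increases to one half. The second concerns Section 3, which treats learners that keep one voter per view. It would be useful to know whether boosting procedures, which keep many, have similar thresholds.

## Appendix—Mathematical Tools

**Theorem 6** (Information bounds: Xu and Raginsky, 2017; Bu et al., 2020; Steinke and Zakynthinou, 2020; Haghifam et al., 2020; Harutyunyan et al., 2021). *Let $W$ be the output of any randomized algorithm run on $S$, with $I_k$ and $C_k$ defined as in Section 2.1. For any loss $\ell$ with values in $[0,1]$, a fresh example $Z$, and $1\le k\le m$,*
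$$\Big|\mathbb E\Big[\frac1m\sum_i\ell(W,Z_i)-\ell(W,Z)\Big]\Big|\le\min\Big\{\sqrt{I_k/(2k)},\ \sqrt{2C_k/k}\Big\}.$$

**Theorem 7** (Hoeffding's inequality). *If $X$ is a sum of $m$ independent variables, each confined to an interval of length $b$, then $\Pr[X-\mathbb EX\ge\delta m]\le e^{-2\delta^2m/b^2}$ for all $\delta>0$.*

**Theorem 8** (Fano's inequality for lists). *If $X$ takes values in a finite set $\mathcal A$ and $\mathcal L\subseteq\mathcal A$ is $\mathcal F$-measurable, then*
$$H(X\mid\mathcal F)\le\ln2+\ln(1+\mathbb E|\mathcal L|)+\Pr[X\notin\mathcal L]\,\ln|\mathcal A|.$$
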